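\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}_{2}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Ln}[1]{\left\Vert #1\right\Vert_{L_{2}}}

\title{A Short Proof of Wasserstein Convergence for General\\
Probability Flow ODEs of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability flow ordinary differential equation (ODE) underlies the deterministic
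samplers of score-based generative modeling. Gao and Zhu bounded the 2-Wasserstein error of
its exponential integrator discretization, for general noise schedules and smooth strongly
log-concave data. We give a short proof of their theorem with the same constants, and obtain
a somewhat smaller bound along the way. The proof is one scalar recursion for the distance
between the law of the sampler and the exact marginal. It needs no auxiliary ODE and no
contraction estimate for the continuous flow. The main observation is that a discrete step
contracts slightly less than the flow, and that the deficit fits into the half of a double
integral which the local error leaves unused. Beyond textbook analysis, the only result
quoted is Pr\'ekopa's theorem.
\end{abstract}

\section{Introduction}

Score-based generative models produce samples by undoing a diffusion that turns data into
noise \citep{Ho2020,Song2021}. We consider the noising process
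\begin{equation}\label{eq:sde}
\dd\bx_{t}=-f(t)\bx_{t}\,\dd t+g(t)\,\dd\mathbf{B}_{t},\qquad \bx_{0}\sim p_{0},\qquad 0\le t\le T,
\end{equation}
in $\Rd$, with continuous $f,g\ge0$ and a standard Brownian motion $\mathbf{B}$. Write $p_t$
for the density of $\bx_t$ and $S_t:=\nabla\log p_t$ for its score. \citet{Song2021} observed
that the \emph{probability flow ODE}
\begin{equation}\label{eq:ode}
\frac{\dd X_{t}}{\dd t}=-f(t)X_{t}-\frac12 g(t)^{2}S_{t}(X_{t}),\qquad X_T\sim p_T,
\end{equation}
has the same marginals as \eqref{eq:sde}. One obtains a sampler by replacing $p_T$ with a
Gaussian prior, replacing $S_t$ with an estimate, and integrating numerically from time $T$
down to time $0$.

The main theorem of \citet{GZ} is an explicit 2-Wasserstein error bound for such a sampler,
valid for general $f$ and $g$. Its proof places a second solution of the ODE, started from the
prior, between the sampler and the exact trajectory. A contraction estimate for the ODE then
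gives the initialization error. However, the marginals of the second solution are unknown, so
its moments and increments have to be controlled by further comparisons.

It is natural to compare the sampler with the exact marginals directly. The obstacle is that
a discrete step can contract strictly less than the flow (Example~1 in
Section~\ref{sec:examples}), so the direct comparison produces a larger initialization term
than the theorem allows. We therefore ask:
\begin{center}
Can the bound, with its exact constants, be derived from a single step of the sampler?
\end{center}

\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We answer this question affirmatively (Theorem~\ref{thm:main}). The assumptions on the
data and on the score are those of \citet{GZ}, and we use one of their three stepsize
conditions.

\item We show that, after rescaling, a step with the exact score has Lipschitz constant at
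most $\frac12(1+e^{-2\lambda})$, where $e^{-\lambda}$ is the contraction factor that the
theorem assigns to the flow over that step (Proposition~\ref{prop:stable}). This constant is
attained, and it exceeds $e^{-\lambda}$ by at most $\lambda^2/2$.

\item We show that this excess costs nothing. The theorem allows for an integral over a
square at each step. The local error uses one triangle of the square, and the other triangle
pays for the excess (Proposition~\ref{prop:local}).
\end{itemize}

\subsection{Related Work}

The theorem proved here is due to \citet{GZ}. They take the convexity and smoothness constants
of $-\log p_t$ from \citet{GNZ}, and adapt the coupling analysis of Langevin algorithms in
\citet{DK}. \citet{Kremling} extend the theorem to weakly log-concave data, again through the
ODE started from the prior.

The closest work in method is that of \citet{BB}. For samplers along the heat flow, with
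compactly supported data or a Gaussian smoothing of such data, they split the error of a step
into discretization, propagation and score errors. They also read off the Lipschitz constant
of $x\mapsto x+h\nabla\log p_t(x)$ from Hessian bounds, as one does for gradient descent.
\citet{BD} write such a recursion at the level of laws, for the first-order sampler of
\citet{Karras}. We use this decomposition, which is the classical stability and consistency
argument of numerical analysis, and claim no credit for it. Other recent bounds for ODE
samplers include those of \citet{Steph} and \citet{VD}. These four papers reach well beyond
log-concave data, but they concern other schemes or hypotheses and, to our knowledge, do not
give the bound of \citet{GZ}.

The rescaling of \eqref{eq:sde} to the heat flow is standard; see, e.g., \citet{Karras}. Our
two lemmas are also known. Lemma~\ref{lem:curv} and its proof go back to \citet{BL}, and
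Lemma~\ref{lem:flow} is the observation of \citet{Song2021} recalled above. We prove both so
that no part of the work is left to a citation.

\medskip
\noindent\textbf{Notations.}
\begin{itemize}
\item We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Law(Z)$ for the law of $Z$, and
$\Ln{Z}=(\mathbb{E}\Vert Z\Vert^2)^{1/2}$.
\item $\W(P,Q)$ is the infimum of $\Ln{Z-Z'}$ over $Z\sim P$ and $Z'\sim Q$. The image of $P$
under a map $F$ is $F_{\#}P$. If $F$ is $c$-Lipschitz, then $\W(F_\#P,F_\#Q)\le c\,\W(P,Q)$.
\item A differentiable $V$ is $m$-strongly convex if $V-\frac m2\Vert\cdot\Vert^2$ is convex,
and $L$-smooth if $\nabla V$ is $L$-Lipschitz.
\item We omit the time variable in integrals when it is clear. Empty products equal $1$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Set
\[
\alpha(t):=e^{-\int_0^t f},\qquad v(t):=\int_0^t\frac{g^2}{\alpha^2},\qquad R:=\Ln{\bx_0}.
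\]
Let $\xi\sim\mathcal N(0,\mathrm{Id})$ be independent of $\bx_0$, and let $q_r$ be the density
of $\bx_0+\sqrt r\,\xi$ for $r\ge0$. Since $\dd(\bx_t/\alpha(t))=(g(t)/\alpha(t))\,\dd\mathbf B_t$,
the vector $\bx_t$ is distributed as $\alpha(t)(\bx_0+\sqrt{v(t)}\,\xi)$. That is,
\begin{equation}\label{eq:scale}
p_t(x)=\alpha(t)^{-d}\,q_{v(t)}\big(x/\alpha(t)\big).
\end{equation}
The prior is $\hat p_T:=\mathcal N(0,\alpha(T)^2v(T)\,\mathrm{Id})$. Using the same $\xi$ for
$\hat p_T$ and $p_T$ gives
\begin{equation}\label{eq:prior}
\W(\hat p_T,p_T)\le\alpha(T)R.
\end{equation}

Let $T=K\eta$, where $\eta>0$ is the stepsize. Put $t_k:=T-k\eta$, so that step $k$ crosses the
interval $I_k:=[t_k,t_{k-1}]$ from right to left. We abbreviate $\alpha_k:=\alpha(t_k)$ and
$v_k:=v(t_k)$; in particular $\alpha_0=\alpha(T)$ and $\alpha_K=1$. Let $\boldsymbol s(x,t)$ be
a measurable estimate of $S_t(x)$. The exponential integrator freezes the estimated score
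during a step and solves the resulting linear equation. Starting from $\bu_0\sim\hat p_T$, it
computes
\begin{equation}\label{eq:scheme}
\bu_k=\frac{\alpha_k}{\alpha_{k-1}}\bu_{k-1}+\frac{\phi_k}{2}\,\boldsymbol s(\bu_{k-1},t_{k-1}),
\qquad \phi_k:=\alpha_k\int_{I_k}\frac{g^2}{\alpha},\qquad k=1,\dots,K.
\end{equation}

\section{Main Results}

\subsection{Assumptions}

The following are the three assumptions of \citet{GZ}. They concern the data, the variation
of the score over one step, and the accuracy of the estimate.

\begin{assumption}\label{as:data}
The density $p_0$ is positive and differentiable, and $-\log p_0$ is $m_0$-strongly convex and
$L_0$-smooth, where $0<m_0\le L_0$.\footnote{The statement in \citet{GZ} has $-\nabla\log p_0$
at this place. The function meant, and used in their proofs, is $-\log p_0$.}
\end{assumption}

\begin{assumption}\label{as:time}
There is a constant $L_1$ with $\Vert S_t(x)-S_{t_{k-1}}(x)\Vert\le L_1\eta(1+\Vert x\Vert)$
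for all $1\le k\le K$, $t\in I_k$ and $x\in\Rd$.
\end{assumption}

\begin{assumption}\label{as:score}
There is a constant $M$ with
$\Ln{\boldsymbol s(\bu_{k-1},t_{k-1})-S_{t_{k-1}}(\bu_{k-1})}\le M$ for all $1\le k\le K$.
\end{assumption}

\subsection{Main Result}

Under Assumption~\ref{as:data}, $p_0$ has Gaussian tails, so $R<\infty$. Define the functions
of time
\begin{equation}\label{eq:rates}
\mu:=\frac{v'}{2(v+1/m_0)},\qquad
L:=\frac{1}{\alpha^2\max\{v,1/L_0\}},\qquad
\ell:=\frac{g^2L}{2}=\frac{v'}{2\max\{v,1/L_0\}},
\end{equation}
and let $\omega:=\sup_{0\le t\le T}\Ln{\bx_t}$. Directly from the definitions,
\begin{equation}\label{eq:order}
0\le\mu\le\ell,\qquad R\le\omega<\infty,\qquad 0<\alpha\le1,\qquad \alpha\text{ is nonincreasing}.
\end{equation}
To step $k$ we attach the numbers
\begin{equation}\label{eq:step}
\lambda_k:=\int_{I_k}\mu,\qquad
\rho_k:=\frac{1+e^{-2\lambda_k}}{2},\qquad
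\varepsilon_k:=L_1\eta(1+\omega)\frac{\phi_k}{2\alpha_k}
+\omega\Big(\int_{I_k}\frac{\ell}{\alpha}\Big)\Big(\int_{I_k}(f+\ell)\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}, \ref{as:time} and \ref{as:score} hold, and let
$\eta\max_{[0,T]}f\le\log2$. Then
\begin{align}
\W(\Law(\bu_K),p_0)
&\le e^{-\int_0^T\mu}R+\sum_{k=1}^K\Big(\prod_{j=k+1}^K\rho_j\Big)
\Big(\varepsilon_k+\frac{M\phi_k}{2\alpha_k}\Big)\label{eq:new}\\
&\le e^{-\int_0^T\mu}R+E_1+E_2.\label{eq:GZ}
\end{align}
Here $E_1$ and $E_2$ are the discretization and score matching errors of \citet{GZ}:
\begin{align*}
E_1&:=\sum_{k=1}^K\Big(\prod_{j=k+1}^K\gamma_j\Big)\frac1{\alpha_k}
\Big(\frac{L_1\eta}{2}(1+R+\omega)\phi_k+\frac{\sqrt\eta}{2}\nu_k\sqrt{\psi_k}\Big),\\
E_2&:=\sum_{k=1}^K\Big(\prod_{j=k+1}^K\gamma_j\Big)\frac{M\phi_k}{2\alpha_k},
\end{align*}
with $\gamma_k$, $\psi_k$ and $\nu_k$ as in \eqref{eq:gamma}--\eqref{eq:nu} of
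Appendix~\ref{app:key}.
\end{theorem}

The main theorem of \citet{GZ} is the bound \eqref{eq:GZ} under the condition
$\eta\le\bar\eta$, with $\bar\eta$ as in \eqref{eq:etabar}. That condition implies ours, so
Theorem~\ref{thm:main} contains their result.

\begin{remark}
The bound \eqref{eq:new} has fewer ingredients than \eqref{eq:GZ}. Its factors $\rho_j$ always
lie in $(\frac12,1]$ and depend on neither $L_0$ nor $L_1$. The quantities $\theta$, $L_1T$ and
$\Vert S_0(0)\Vert$, which enter \eqref{eq:GZ} through $\nu_k$, are absent.
\end{remark}

\subsection{Examples}\label{sec:examples}

The two examples below are not used in the proof of Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Example 1.} Take $f\equiv0$, $p_0=\mathcal N(a,m_0^{-1}\mathrm{Id})$ and the
exact score $S_t(x)=-(x-a)/(v(t)+1/m_0)$. Then $\phi_k=v_{k-1}-v_k$, and \eqref{eq:scheme}
becomes $\bu_k-a=\rho_k(\bu_{k-1}-a)$; see \eqref{eq:rho}. So the factor $\rho_k$ is attained.
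It is strictly larger than $e^{-\lambda_k}$ whenever $\lambda_k>0$.

\medskip
\noindent\textbf{Example 2.} For the variance preserving process with constant coefficients,
the sum in \eqref{eq:new} has a simple upper bound.

\begin{corollary}\label{cor:VP}
Let $f\equiv\beta/2$ and $g\equiv\sqrt\beta$ with $\beta>0$. Under the hypotheses of
Theorem~\ref{thm:main},
\[
\W(\Law(\bu_K),p_0)\le Ce^{-\beta T/2}R+Ce^{C\eta T}\,T\big(M+(1+L_1)(R+\sqrt d)\,\eta\big),
\]
where $C$ depends only on $\beta$, $m_0$ and $L_0$.
\end{corollary}

Suppose that $R=\mathcal O(\sqrt d)$ and $L_1=\mathcal O(1)$. Then the choices
$T=\frac2\beta\log(\sqrt d/\epsilon)$, $\eta\asymp\epsilon/(\sqrt d\,T)$ and $M\le\epsilon/T$
give accuracy $\mathcal O(\epsilon)$ in
$\mathcal O\big(\frac{\sqrt d}{\epsilon}\log^2\frac d\epsilon\big)$ steps. This is the
complexity found by \citet{GZ} for this schedule.

\section{Outline of the Proof of Theorem~\ref{thm:main}}

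The hypotheses of Theorem~\ref{thm:main} are in force from now on. We begin with the two known
facts about the forward process, which are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:curv}
For $r\ge0$, the function $-\log q_r$ is $(r+1/m_0)^{-1}$-strongly convex and
$(r+1/L_0)^{-1}$-smooth. In particular, by \eqref{eq:scale}, $S_t$ is $L(t)$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:flow}
The ODE \eqref{eq:ode} has a solution on $[0,T]$ with $X_t\sim p_t$ for every $t$.
\end{lemma}

The rest of the proof concerns one step of \eqref{eq:scheme} taken with the exact score,
namely the map
\[
F_k(x):=\frac{\alpha_k}{\alpha_{k-1}}\,x+\frac{\phi_k}{2}\,S_{t_{k-1}}(x).
\]
Up to scaling, $F_k$ is a gradient descent step for the convex function $-\log q_{v_{k-1}}$.
The eigenvalues of its Jacobian give the first estimate.

\begin{proposition}\label{prop:stable}
The map $F_k$ is $(\rho_k\alpha_k/\alpha_{k-1})$-Lipschitz.
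\end{proposition}

The second estimate says that $F_k$ nearly carries one exact marginal to the next, with some
room to spare.

\begin{proposition}\label{prop:local}
We have
$\alpha_k^{-1}\,\W\big((F_k)_\#p_{t_{k-1}},\,p_{t_k}\big)\le\varepsilon_k-\frac12\lambda_k^2R$.
\end{proposition}

The triangle inequality turns these into a recursion for $\W(\Law(\bu_k),p_{t_k})/\alpha_k$
with factor $\rho_k$. Since
\begin{equation}\label{eq:gap}
\rho_k-e^{-\lambda_k}=\tfrac12\big(1-e^{-\lambda_k}\big)^2\le\tfrac12\lambda_k^2,
\end{equation}
the spare term $\frac12\lambda_k^2R$ lets the initial error $R$ decay with the factor
$e^{-\lambda_k}$ instead. This gives \eqref{eq:new}, and a termwise comparison gives
\eqref{eq:GZ}. Appendix~\ref{app:main} has the complete argument.

\begin{remark}[Comparison with the original proof]
Four parts of the proof in \citet{GZ} are no longer needed.
\begin{enumerate}
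\item The ODE started from the prior does not appear. Neither do its contraction, moment and
increment estimates, or the continuous interpolation of the sampler.
\item Assumption~\ref{as:time} is applied at an exact sample and not at the iterate. Hence no
moment of $\bu_k$ has to be estimated and fed back into the contraction factor.
\item The map $F_k$ involves the score at a single time. Its Jacobian replaces the expansion of
the squared one-step error, and the check that the resulting factor lies in $[0,1]$.
\item The score has mean zero under the exact marginal. Hence its value at the origin does not
have to be tracked in time.
\end{enumerate}
\end{remark}

\section{Conclusion}

The Wasserstein bound of \citet{GZ} follows, with its constants unchanged, from a Lipschitz
estimate and a local error estimate for one step of the sampler. The gain is in the proof: we
keep their three assumptions and claim no better order of complexity. Strong log-concavity
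enters the estimates through Lemma~\ref{lem:curv}. It would be interesting to know whether the
weakly log-concave bound of \citet{Kremling} can be recovered in the same way.

\newpage
\appendix

\begin{center}
\Large\bf Appendix
\end{center}

\begin{itemize}
\item Appendix~\ref{app:key} writes the constants of \citet{GZ} in our notation.
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and the two propositions.
\item Appendix~\ref{app:tech} proves the two known lemmas.
\item Appendix~\ref{app:ex} derives Corollary~\ref{cor:VP}.
\end{itemize}

\section{Key Quantities}\label{app:key}

\citet{GZ} use reversed time and write out all integrals of $f$ and $g$. Their formulas turn
into ours under the substitution $t\mapsto T-t$, which maps $[(k-1)\eta,k\eta]$ to $I_k$,
together with
\[
e^{-\int_s^tf}=\frac{\alpha(t)}{\alpha(s)},\qquad
\int_0^te^{-2\int_s^tf}g(s)^2\,\dd s=\alpha(t)^2v(t),\qquad
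e^{\int_{k\eta}^{K\eta}f(T-t)\,\dd t}=\frac1{\alpha_k}.
\]
Their $\mu(t)$, $L(t)$, $\omega(T)$ and $\phi_{k,\eta}$ are our $\mu(t)$, $L(t)$, $\omega$ and
$\phi_k$. Their $m(t)$ is $2\mu(t)-2f(t)$, and their $\delta_k$ is the function
$\alpha_{k-1}\mu/\alpha-\eta\ell^2$ on $I_k$. Their $\gamma_{k,\eta}$, $\psi_{k,\eta}$,
$\nu_{k,\eta}$ and $\bar\eta$ are therefore
\begin{align}
\gamma_k&=1-\int_{I_k}\frac{\alpha_{k-1}}{\alpha}\,\mu+\eta\int_{I_k}\ell^2
+\frac{L_1\eta}{2}\int_{I_k}g^2,\label{eq:gamma}\\
\psi_k&=4\alpha_k^2\int_{I_k}\frac{\ell^2}{\alpha^2},\label{eq:psi}\\
\nu_k&=(\theta+\omega)\int_{I_k}(f+\ell)
+\big(L_1T+\Vert S_0(0)\Vert\big)\int_{I_k}\frac{g^2}{2},\label{eq:nu}\\
\bar\eta&=\min\Big\{\frac{\log2}{\max_{[0,T]}f},\ \min_{[0,T]}\frac{\mu}{2\ell^2+L_1g^2},\
\min_{[0,T]}\frac1\mu\Big\},\label{eq:etabar}
\end{align}
where $\theta=R\sup_{0\le t\le T}\alpha(t)e^{-\int_t^T\mu}\ge0$ is their $\theta(T)$.

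\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Proof of \eqref{eq:new}.}
Assumption~\ref{as:score} gives $\Ln{\bu_k-F_k(\bu_{k-1})}\le M\phi_k/2$. Since $F_k$ is
Lipschitz, every $\bu_k$ is square integrable. Let $e_k:=\W(\Law(\bu_k),p_{t_k})/\alpha_k$. We
apply the triangle inequality along the four laws
\[
\Law(\bu_k),\qquad (F_k)_\#\Law(\bu_{k-1}),\qquad (F_k)_\#p_{t_{k-1}},\qquad p_{t_k}.
\]
By Propositions~\ref{prop:stable} and \ref{prop:local},
\[
e_k\le\frac{M\phi_k}{2\alpha_k}+\rho_ke_{k-1}+\varepsilon_k-\frac12\lambda_k^2R.
\]
Let $b_k:=e^{-(\lambda_1+\dots+\lambda_k)}R\le R$. By \eqref{eq:gap},
$\rho_kb_{k-1}-b_k\le\frac12\lambda_k^2R$, and so
\[
e_k-b_k\le\rho_k(e_{k-1}-b_{k-1})+\varepsilon_k+\frac{M\phi_k}{2\alpha_k}.
\]
We have $e_0\le R=b_0$ by \eqref{eq:prior}, while $e_K=\W(\Law(\bu_K),p_0)$ and
$b_K=e^{-\int_0^T\mu}R$. Iterating the last inequality proves \eqref{eq:new}.

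\medskip
\noindent\textbf{Proof of \eqref{eq:GZ}.}
By \eqref{eq:order} and the Cauchy--Schwarz inequality,
$\lambda_k^2\le(\int_{I_k}\ell)^2\le\eta\int_{I_k}\ell^2$. Also $\alpha_{k-1}\le\alpha$ on
$I_k$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Hence
\[
0<\rho_k\le1-\lambda_k+\lambda_k^2\le\gamma_k.
\]
Cauchy--Schwarz also gives $\int_{I_k}\ell/\alpha\le\sqrt{\eta\psi_k}/(2\alpha_k)$, and clearly
$\omega\int_{I_k}(f+\ell)\le\nu_k$. Hence
\[
\varepsilon_k\le\frac1{\alpha_k}
\Big(\frac{L_1\eta}{2}(1+R+\omega)\phi_k+\frac{\sqrt\eta}{2}\nu_k\sqrt{\psi_k}\Big).
\]
So the sum in \eqref{eq:new} is at most $E_1+E_2$, term by term. \qed

\subsubsection{Proof of Proposition~\ref{prop:stable}}

Since $2\mu$ is the derivative of $\log(v+1/m_0)$,
\begin{equation}\label{eq:rho}
\rho_k=\frac12\Big(1+\frac{v_k+1/m_0}{v_{k-1}+1/m_0}\Big)
=1-\frac{v_{k-1}-v_k}{2(v_{k-1}+1/m_0)}.
\end{equation}
If $v_{k-1}=0$, then $\phi_k=0$ and $\rho_k=1$, and the claim is trivial. Otherwise
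$q_{v_{k-1}}$ is infinitely differentiable, and \eqref{eq:scale} gives
$\nabla F_k(x)=\frac{\alpha_k}{\alpha_{k-1}}\big(\mathrm{Id}-\frac h2H\big)$, where
\[
H:=-(\nabla^2\log q_{v_{k-1}})(x/\alpha_{k-1}),\qquad
h:=\frac{\phi_k}{\alpha_k\alpha_{k-1}}=\int_{I_k}\frac{\alpha}{\alpha_{k-1}}\,v'.
\]
The stepsize condition gives $1\le\alpha/\alpha_{k-1}\le2$ on $I_k$, so
$v_{k-1}-v_k\le h\le2v_{k-1}$. By Lemma~\ref{lem:curv}, the eigenvalues of the symmetric matrix
$H$ lie between $(v_{k-1}+1/m_0)^{-1}$ and $v_{k-1}^{-1}$. By \eqref{eq:rho}, those of
$\mathrm{Id}-\frac h2H$ lie in $[0,\rho_k]$. \qed

\subsubsection{Proof of Proposition~\ref{prop:local}}

Let $X$ be the solution in Lemma~\ref{lem:flow}, and put $Z:=X_{t_{k-1}}$. Since $S_t$ is
Lipschitz, $\nabla p_t=p_tS_t$ is integrable, and so $\mathbb E\,S_t(X_t)=\int\nabla p_t=0$.
Subtracting a constant from a centered random vector cannot decrease its $L_2$-norm. Therefore
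\[
\Ln{S_t(X_t)}\le\Ln{S_t(X_t)-S_t(0)}\le L(t)\,\omega,
\]
and \eqref{eq:ode} gives $\Ln{\dd X_t/\dd t}\le\omega\,(f(t)+\ell(t))$. For $t\in I_k$, adding
and subtracting $S_t(Z)$ and using Assumption~\ref{as:time}, we get
\[
\Ln{S_t(X_t)-S_{t_{k-1}}(Z)}\le L(t)\,\omega\int_t^{t_{k-1}}(f+\ell)+L_1\eta(1+\omega).
\]
By \eqref{eq:ode}, the derivative of $X_t/\alpha(t)$ is $-g(t)^2S_t(X_t)/(2\alpha(t))$. Hence
\[
\frac{X_{t_k}-F_k(Z)}{\alpha_k}
=\int_{I_k}\frac{g(t)^2}{2\alpha(t)}\big(S_t(X_t)-S_{t_{k-1}}(Z)\big)\,\dd t.
\]
Set $\kappa(s,t):=\omega\,(f(s)+\ell(s))\,\ell(t)/\alpha(t)$ on the square $I_k\times I_k$. By
Minkowski's inequality, the last two displays and the definition \eqref{eq:step} of
$\varepsilon_k$,
\[
\frac{\Ln{X_{t_k}-F_k(Z)}}{\alpha_k}
\le L_1\eta(1+\omega)\frac{\phi_k}{2\alpha_k}+\iint_{s\ge t}\kappa
=\varepsilon_k-\iint_{s<t}\kappa.
\]
By \eqref{eq:order}, $\kappa(s,t)\ge R\,\mu(s)\mu(t)$, so the last integral is at least
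$\frac12\lambda_k^2R$. Since $X_{t_k}\sim p_{t_k}$ and $Z\sim p_{t_{k-1}}$, the proposition
follows. \qed

\section{Additional Technical Proofs}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:curv}}

We use the theorem of \citet{Prekopa}: if $G:\Rd\times\Rd\to[0,\infty)$ is log-concave and
$\int G(x,z)\,\dd z$ is finite for every $x$, then this integral is a log-concave function of $x$.

The case $r=0$ is Assumption~\ref{as:data}, so let $r>0$. For $c>0$, put
$w_c(y):=p_0(y)e^{c\Vert y\Vert^2/2}$. Completing the square in the convolution that defines
$q_r$ gives
\[
q_r(x)\exp\Big(\frac{\Vert x\Vert^2}{2(r+1/c)}\Big)
=(2\pi r)^{-d/2}\int_{\Rd}w_c\Big(z+\frac{x}{1+cr}\Big)e^{-(c+1/r)\Vert z\Vert^2/2}\,\dd z.
\]
For $c=m_0$, the integrand is log-concave in $(x,z)$, so the left side is log-concave by
Pr\'ekopa's theorem. For $c=L_0$, the integrand is log-convex in $x$ for each $z$, so the left
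side is log-convex by H\"older's inequality. These two statements say that
\[
(r+1/m_0)^{-1}\,\mathrm{Id}\preceq-\nabla^2\log q_r\preceq(r+1/L_0)^{-1}\,\mathrm{Id},
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

If $v(T)=0$, take $X_t=\alpha(t)\bx_0$. Otherwise, put $\sigma_r:=\nabla\log q_r$. By
Assumption~\ref{as:data}, $p_0$ and $\nabla p_0$ are bounded and continuous. Hence
$\sigma_r(x)=\mathbb E\nabla p_0(x-\sqrt r\xi)/\mathbb E\,p_0(x-\sqrt r\xi)$ is continuous on
$[0,\infty)\times\Rd$. It is $L_0$-Lipschitz in $x$ by Lemma~\ref{lem:curv}. So the equation
\[
\partial_rY_r(y)=-\tfrac12\sigma_r(Y_r(y)),\qquad Y_{v(T)}(y)=y,
\]
has a unique solution on $[0,v(T)]$. For $r>0$, the vector field is infinitely differentiable
and $Y_r$ is a diffeomorphism. The heat equation reads
$\partial_r\log q_r=\frac12(\operatorname{div}\sigma_r+\Vert\sigma_r\Vert^2)$. With Liouville's
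formula, it gives
\[
\frac{\dd}{\dd r}\log q_r(Y_r)=\tfrac12(\operatorname{div}\sigma_r)(Y_r)
=-\frac{\dd}{\dd r}\log\det\nabla Y_r.
\]
Thus $q_r(Y_r)\det\nabla Y_r=q_{v(T)}$, which means that $(Y_r)_\#q_{v(T)}=q_r$. This extends to
$r=0$, because both sides are weakly continuous in $r$. Finally, draw $y\sim q_{v(T)}$ and set
$X_t:=\alpha(t)Y_{v(t)}(y)$. By \eqref{eq:scale}, $X_t\sim p_t$ and
$S_t(x)=\sigma_{v(t)}(x/\alpha(t))/\alpha(t)$, so the chain rule gives \eqref{eq:ode}. \qed

\section{Derivation of Results in Section~\ref{sec:examples}}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:VP}]
Here $\alpha^2=e^{-\beta t}$ and $\alpha^2v=1-\alpha^2$. Hence $\omega\le R+\sqrt d$ and
$L\le1+L_0$, so $\mu\le\ell\le C$. Moreover,
\[
e^{-\int_0^t\mu}=(1+m_0v(t))^{-1/2}\le\frac{\alpha(t)}{\sqrt{\min\{1,m_0\}}}.
\]
At $t=T$, this bounds the first term of \eqref{eq:new}. Since
$\rho_j=e^{-\lambda_j}\cosh\lambda_j\le e^{-\lambda_j+\lambda_j^2/2}$, it also gives
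$\prod_{j>k}\rho_j\le C\alpha_ke^{C\eta T}$. On $I_k$ we have $\alpha_k/\alpha\le2$, so
$\phi_k\le2\beta\eta$ and $\alpha_k\varepsilon_k\le C(1+L_1)(R+\sqrt d)\eta^2$. Summing the
$K=T/\eta$ terms in \eqref{eq:new} gives the result.
\end{proof}

\end{document}
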